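# A Short Proof of Setpoint Tracking for Virtual Actuators under Controller-Driven Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the closed-loop results of Osella, Haimovich and Seron on virtual-actuator reconfiguration of a linear plant whose sampling period is chosen on-line from a finite set. As in their work, the fault is persistent and correctly diagnosed, and the controller, observer and virtual-actuator dynamics are each stable under arbitrary switching. With their feedforward gains, the loop variables then converge, and the performance output reaches the setpoint whenever the faulty plant can hold it. Our proof rests on one elementary characterisation of the plant's equilibria, used once in each direction. It needs no rank computation and no result on rank preservation under sampling. It also dispenses with invertibility of the state matrix and with the assumption of non-pathological sampling. For a setpoint that the faulty plant cannot hold, the same argument shows that the output converges to the nearest one that it can.

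## I. Introduction

A virtual actuator (VA) is a dynamic block placed between a faulty plant and a controller designed for the healthy one. It redirects the control effort to the working actuators and corrects the measurements, so that the controller can be left unchanged [3], [4]. A bank of such blocks, one per fault, was studied in [5].

When a loop shares a communication network, it is useful to let the controller decide when to take the next sample. Osella, Haimovich and Seron [1] extended the bank of [5] to this varying sampling rate (VSR) setting. Their main result, stated in three parts [1, Theorems 1–3], is that convergence and setpoint tracking hold for every sequence of sampling periods, provided the gains are suitably designed and the fault is persistent and correctly diagnosed. They later incorporated bounded disturbances and fault diagnosis [2].

Most of the work in [1] goes into two facts about the steady state of the VA.

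- *It is the same for every sampling period.* This is shown by computing a static gain for each period, transforming it with an identity that uses the inverse of the state matrix, and comparing the resulting expressions.
- *It does not affect the performance output.* This is shown by expressing actuator redundancy as a rank condition, transferring that condition to discrete time through a result on non-pathological sampling [6], and applying a block factorisation.

In the present paper we replace both arguments by Lemma 1 below. The steady state computed for one period turns out to be an equilibrium in continuous time, so no change of period can move it. Conversely, every equilibrium output of the faulty plant lies in the range of the matrix whose pseudoinverse is used in the design. The steady-state error is orthogonal to that range, and tracking follows.

The scheme and the gains are those of [1], as is the cascade argument for the transients, which we include in full. The factorisation (8) behind Lemma 1 is classical: it underlies delta-operator models [7], and a version of it is applied to the nominal reference in [1]. Our contribution is the shorter steady-state argument and the added generality that comes with it. We compare with [1], the only proof we have seen; of [2] we have consulted only the abstract.

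Section II describes the loop, and Section III gives the design and the lemma. Section IV proves the closed-loop properties. Sections V and VI contain examples and conclusions.

## II. Problem formulation

We assume throughout that, from some sampling instant $t_0$ on, the fault does not change and the matching VA is engaged. The states at $t_0$ are arbitrary. Since only one VA is in the loop, we omit the fault index used in [1].

### A. Continuous-time plant

The plant is
$$\dot x=Ax+BFu,\qquad y=Cx,\qquad v=C_vx, \tag{1}$$
with state $x\in\mathbb R^n$, input $u\in\mathbb R^m$, measurement $y$ and performance output $v\in\mathbb R^q$. Healthy operation corresponds to $F=I$. In [1] a fault sets one diagonal entry of $F$ to zero; here $F$ may be any real $m\times m$ matrix.

We call $(z,w)$ a *rest pair* if $Az+Bw=0$. The setpoints that the faulty plant can hold form the subspace
$$\mathcal V:=\{C_vz:\ (z,Fw)\text{ is a rest pair for some }w\}. \tag{2}$$
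The redundancy condition [1, Eq. (5)] says that the desired setpoint belongs to $\mathcal V$.

### B. Varying-sampling-rate controller

The sampling instants satisfy $t_{k+1}=t_k+h_k$, where the $h_k$ are chosen in any manner from a finite set $\mathcal H\subset(0,\infty)$. We write $h$ for the current period and use a superscript $+$ for the value at the next instant. Let
$$A^h:=e^{Ah},\qquad G^h:=\int_0^he^{At}\,dt,\qquad B^h:=G^hB. \tag{3}$$
The constant references satisfy
$$Ax_{ref}+Bu_{ref}=0,\qquad C_vx_{ref}=v_{ref}. \tag{4}$$
The controller receives a signal $y_c$ and computes
$$u_c=u_{ref}-K^h(\hat x-x_{ref}), \tag{5}$$
$$\hat x^+=A^h\hat x+B^hu_c+L^h(y_c-C\hat x). \tag{6}$$

### C. Sampled plant

The input is held between samples, so
$$x^+=A^hx+B^hFu. \tag{7}$$
Since $A^h-I=G^hA$, we have, for all $z$, $w$ and $h\ge0$,
$$A^hz+B^hw-z=G^h(Az+Bw). \tag{8}$$
In particular, $x_{ref}=A^hx_{ref}+B^hu_{ref}$ for every $h$.

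### D. Virtual actuator

The engaged VA is
$$\theta^+=A^h\theta+B^h(u_c-Fu), \tag{9}$$
$$u=-M^h\theta+N^hu_c,\qquad y_c=y+C\theta. \tag{10}$$
Its state matrix is $A_F^h:=A^h+B^hFM^h$.

## III. Controller and virtual actuator design

A family $\{S^h:h\in\mathcal H\}$ is *stable under arbitrary switching* if there are $c>0$ and $\lambda\in(0,1)$ such that
$$\|S^{h_{k-1}}\cdots S^{h_0}\|\le c\lambda^k \tag{11}$$
for all $k\ge0$ and all sequences in $\mathcal H$.

For a finite family, this is well known to be equivalent to convergence of the products to zero along every sequence (see, e.g., [8]). Indeed, under the latter condition König's lemma gives an $\ell$ such that every sequence has an initial product of length at most $\ell$ and norm at most $1/2$. Cutting a long product into such blocks gives (11).

### A. Controller design

The gains $K^h$ and $L^h$ are required to satisfy:

**(H1)** Each of the families $\{A^h-B^hK^h\}$ and $\{A^h-L^hC\}$ is stable under arbitrary switching.

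### B. Virtual actuator design

The gains $M^h$ are required to satisfy:

**(H2)** The family $\{A_F^h\}$ is stable under arbitrary switching.

Fix one period $h'\in\mathcal H$. By (H2) the powers of $A_F^{h'}$ tend to zero, so $I-A_F^{h'}$ is invertible. With $\dagger$ denoting the Moore–Penrose inverse, put
$$R:=(I-A_F^{h'})^{-1}B^{h'},\qquad X:=C_vRF, \tag{12}$$
$$N^{h'}:=X^\dagger C_vR,\qquad P:=R(I-FN^{h'}), \tag{13}$$
and define the remaining gains $N^h$ by
$$N^h-M^hP=N^{h'}-M^{h'}P. \tag{14}$$
These are the gains of [1, Eqs. (28)–(31)]. The following lemma contains everything we need about steady states.

**Lemma 1.** *Suppose that $I-A_F^{h'}$ is invertible. For $z\in\mathbb R^n$ and $w\in\mathbb R^m$, the following are equivalent:*

*a) $(z,w)$ is a rest pair;*

*b) $z=A^hz+B^hw$ for every $h\ge0$;*

*c) $z=R(w-FM^{h'}z)$.*

*Proof.* By (8), a) implies b). Multiplying c) by $I-A_F^{h'}$ shows that it is equivalent to $z=A^{h'}z+B^{h'}w$. Hence b) implies c), and by (8), c) implies $G^{h'}(Az+Bw)=0$. The square matrix $G^{h'}$ is invertible, being a factor of the invertible matrix
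$$A_F^{h'}-I=G^{h'}(A+BFM^{h'}).$$
Thus c) implies a). ∎

## IV. Closed-loop properties under VSR

The three theorems below hold for all initial states and all sequences of periods in $\mathcal H$. This includes periods chosen by feedback, since each trajectory determines one such sequence.

### A. Convergence of the controller variables

We first record a standard estimate.

**Lemma 2.** *Let $z_{k+1}=S^{h_k}z_k+d_k$, where $\{S^h\}$ is stable under arbitrary switching. If $d_k\to0$ exponentially, then so does $z_k$.*

*Proof.* Increasing $\lambda<1$ in (11) if necessary, we may assume $\|d_k\|\le b\lambda^k$. Variation of constants gives $\|z_k\|\le c\lambda^k\|z_0\|+cbk\lambda^{k-1}$. ∎

**Theorem 1.** *Consider the loop of Section II, with a persistent and correctly diagnosed fault, and assume (H1). For any gains $M^h$ and $N^h$, both $x+\theta$ and $\hat x$ converge exponentially to $x_{ref}$, and $u_c$ converges exponentially to $u_{ref}$.*

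*Proof.* Adding (7) and (9) gives $(x+\theta)^+=A^h(x+\theta)+B^hu_c$, while $y_c=C(x+\theta)$. The errors $e:=x+\theta-\hat x$ and $\eta:=\hat x-x_{ref}$ therefore obey
$$e^+=(A^h-L^hC)e,\qquad \eta^+=(A^h-B^hK^h)\eta+L^hCe.$$
Since $\mathcal H$ is finite, the gains are bounded. By Lemma 2, first $e$ and then $\eta$ tend to zero exponentially, and so does $u_c-u_{ref}=-K^h\eta$. ∎

### B. VA state convergence

Define
$$\bar\theta:=Pu_{ref},\qquad \bar u:=-M^{h'}\bar\theta+N^{h'}u_{ref},\qquad \bar x:=x_{ref}-\bar\theta. \tag{15}$$
These vectors do not depend on the initial states or on the sequence of periods.

**Theorem 2.** *In addition to the hypotheses of Theorem 1, assume (H2) and let $N^h$ be given by (12)–(14). Then $(\bar\theta,u_{ref}-F\bar u)$ is a rest pair, and $\theta\to\bar\theta$ and $u\to\bar u$ exponentially.*

*Proof.* By (13) and (15),
$$\bar\theta=R(u_{ref}-FN^{h'}u_{ref})=R\big((u_{ref}-F\bar u)-FM^{h'}\bar\theta\big).$$
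This is condition c) of Lemma 1, so $(\bar\theta,u_{ref}-F\bar u)$ is a rest pair. For every $h\in\mathcal H$, condition b) and (14) give, respectively,
$$\bar\theta=A^h\bar\theta+B^h(u_{ref}-F\bar u),\qquad \bar u=-M^h\bar\theta+N^hu_{ref}. \tag{16}$$
Subtracting (16) from (9)–(10) yields
$$u-\bar u=-M^h(\theta-\bar\theta)+N^h(u_c-u_{ref}),$$
$$(\theta-\bar\theta)^+=A_F^h(\theta-\bar\theta)+B^h(I-FN^h)(u_c-u_{ref}).$$
Both limits now follow from Theorem 1 and Lemma 2. ∎

That proof used Lemma 1 to pass from the design period to continuous time. For tracking we use it in the opposite direction.

### C. Setpoint tracking

**Theorem 3.** *Under the hypotheses of Theorem 2, $A\bar x+BF\bar u=0$ and $x(t)\to\bar x$ exponentially as $t\to\infty$. The limit $C_v\bar x$ of $v(t)$ is the orthogonal projection of $v_{ref}$ onto $\mathcal V$. In particular, if $v_{ref}\in\mathcal V$, then*
$$C_v\bar\theta=0\qquad\text{and}\qquad\lim_{t\to\infty}v(t)=v_{ref}.$$

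*Proof.* The pair $(\bar x,F\bar u)$ is the difference of the rest pairs $(x_{ref},u_{ref})$ and $(\bar\theta,u_{ref}-F\bar u)$. It is therefore a rest pair, and $C_v\bar x\in\mathcal V$.

Theorems 1 and 2 give $x(t_k)\to\bar x$ and $u(t_k)\to\bar u$ exponentially. This extends to all $t$ because the periods are bounded and, for $0\le s\le h_k$,
$$x(t_k+s)-\bar x=A^s\big(x(t_k)-\bar x\big)+B^sF\big(u(t_k)-\bar u\big).$$

If $(z,Fw)$ is any rest pair, Lemma 1 c) gives $C_vz=X(w-M^{h'}z)$. Hence $\mathcal V\subseteq\operatorname{im}X$. On the other hand, (12)–(13) give
$$v_{ref}-C_v\bar x=C_v\bar\theta=(I-XX^\dagger)C_vRu_{ref}.$$
Since $XX^\dagger$ is the orthogonal projector onto $\operatorname{im}X$, this vector is orthogonal to $\mathcal V$. Thus $C_v\bar x$ is the projection of $v_{ref}$ onto $\mathcal V$. If $v_{ref}\in\mathcal V$, that projection is $v_{ref}$ itself, and $C_v\bar\theta=0$. ∎

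For healthy operation, [1] uses $M^h=0$ and $N^h=I$ in place of (12)–(14), and resets $\theta$ to zero. Then $u=u_c$ and $\theta^+=A^h\theta$, so $\theta$ stays at zero. Theorem 1 alone gives the limits $\bar\theta=0$, $\bar x=x_{ref}$ and $\bar u=u_{ref}$.

Together with this observation, Theorems 1–3 contain all the conclusions of [1, Theorems 1–3]. We have not assumed that $A$ is invertible or that the periods are non-pathological. Nor have we needed any stabilisability or detectability assumption beyond (H1) and (H2).

## V. Examples

### A. Two tanks

The two-tank plant of [3], as used in [1], has
$$A=\begin{pmatrix}-0.25&0\\0.25&-0.25\end{pmatrix},\quad B=\begin{pmatrix}1&-0.5\\0&0.5\end{pmatrix},\quad C_v=\begin{pmatrix}0&1\end{pmatrix},$$
and $F=\operatorname{diag}(1,0)$. Here $\mathcal V=\mathbb R$, and the steady state can be found without discretising. For $u_{ref}=(r_1,r_2)^T$, the equations $C_v\bar\theta=0$ and $A\bar\theta+B(u_{ref}-F\bar u)=0$ give $\bar\theta=(-2r_2,0)^T$ and $\bar u_1=r_1$. By (16), the first row of $N^h$ is $(1,\,-2M^h_{11})$.

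The values $M^h_{11}=-11.23,\,-21.34,\,-41.39$ reported in [1] thus lead to $N^h_{12}=22.46,\,42.68,\,82.78$. The first agrees with [1]. The other two are printed there as $2.25$ and $-37.86$, which, up to rounding, result from reversing the sign of the correction term in [1, Eq. (30)]. That equation is correct as stated, and the theorems of [1] are unaffected.

### B. An integrator and an unattainable setpoint

Let
$$A=\operatorname{diag}(0,-1),\quad B=C=I,\quad F=\operatorname{diag}(1,0),\quad C_v=\begin{pmatrix}1&0\\1&1\end{pmatrix}.$$
This plant falls outside the assumptions of [1], since $A$ is singular and $\mathcal V$ is only the line spanned by $(1,1)^T$.

For any finite $\mathcal H$, take $K^h=(B^h)^{-1}A^h$, $L^h=A^h$ and $M^h=\operatorname{diag}(-1/h,0)$. The matrices in (H1) vanish and $A_F^h=\operatorname{diag}(0,e^{-h})$, so (H1) and (H2) hold. Equations (12)–(14) give
$$P=\begin{pmatrix}0&-1/2\\0&1\end{pmatrix},\qquad N^h=\begin{pmatrix}1&1/(2h)\\0&0\end{pmatrix}.$$
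With $x_{ref}=(a,b)^T$ and $u_{ref}=(0,b)^T$, we obtain $\bar x=(a+b/2,\,0)^T$. The output converges to $(a+b/2)(1,1)^T$, the point of $\mathcal V$ nearest to $v_{ref}=(a,\,a+b)^T$.

## VI. Conclusions

We have reproved the convergence and tracking results of [1] from one characterisation of rest pairs. One direction shows that a single steady state serves all sampling periods, and the other identifies the limiting output as an orthogonal projection. Under (H1), (H2) and correct diagnosis of a persistent fault, the argument also covers singular state matrices and unattainable setpoints, and gives exponential convergence in continuous time. Disturbances and fault diagnosis, which are the subject of [2], are not treated here.
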